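# On convex min-min problems with many summands and one low-dimensional group of variables: the optimal number of gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an average of $m$ convex functions of $(x,y)$, where $x$ has small dimension $d$. Smoothness and strong convexity, with condition number $\kappa$, are assumed only in $y$. Gladin, Alkousa and Gasnikov solve this problem with $\widetilde O(md+d\sqrt{m\kappa})$ gradients of the summands in $y$. We show that $\widetilde O(m+d\kappa)$ gradients suffice, together with $\widetilde O(md)$ additional values of the summands. For $m\ge\kappa$, with $\kappa$ above an absolute constant, we prove a lower bound that matches up to logarithms. It holds even for randomized methods that may use polynomially many values. When strong convexity comes from a regularizer in $y$, a second method needs only $\widetilde O(m+d+\sqrt{m\kappa})$ gradients. Neither upper bound depends on the dimension of $y$.

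## 1. Introduction

Cutting-plane methods converge linearly on convex problems of small dimension. Variance-reduced methods converge linearly on smooth strongly convex sums of any dimension. Both structures are present in the min-min problem

$$
\min_{x\in Q_x}\min_{y\in Q_y}\Big\{F(x,y)=\frac1m\sum_{i=1}^mF_i(x,y)\Big\},\qquad Q_x\subset\mathbb R^d,\quad Q_y\subseteq\mathbb R^n,\quad d\ll n. \tag{1}
$$

Each $F_i$ is jointly convex and $L_i$-smooth in $y$, and $F(x,\cdot)$ is $\mu$-strongly convex for every $x$. We put $L=\frac1m\sum L_i$ and $\kappa=L/\mu$. A typical example is logistic regression in which all but $d$ weights are regularized.

Gladin, Alkousa and Gasnikov [1, Theorem 6] run Vaidya's method [2] in $x$ and solve each inner problem by Varag [3]. This takes $\widetilde O(md)$ subgradients $\partial_xF_i$ and $\widetilde O(md+d\sqrt{m\kappa})$ gradients $\nabla_yF_i$, where $\widetilde O$ hides logarithmic factors. Later work treats mixed oracles [4], objectives that are smooth and strongly convex in both groups [5], and saddle-point problems with a small block [6]. For nonsmooth sums, the method of [7] uses a number of subgradients nearly linear in the total dimension of the summands. To our knowledge, the bound of [1] for problem (1) has not been improved.

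The term $md$ arises because every cut requires differentiating all the summands. We propose two approaches that avoid this by using function values to decide which summands to differentiate. Up to logarithms, the counts are as follows.

| | $\nabla_yF_i$ | $\partial_xF_i$ | values $F_i$ |
|---|---|---|---|
| [1] | $md+d\sqrt{m\kappa}$ | $md$ | not counted |
| Theorem 2, $m\ge\kappa$ | $m+d\kappa$ | $m+d\kappa$ | $md$ |
| Theorem 4, lower bound, $m\ge\kappa$ | $m+d\kappa$ | any polynomial | any polynomial |
| Theorem 3, regularized case | $m+d+\sqrt{m\kappa}$ | $m+d+\sqrt{m\kappa}$ | $md+\sqrt{m\kappa}$ |

The first approach saves a factor of order $\min\{d,m/\kappa\}$ in both kinds of derivatives. In particular, for $m\ge d\kappa$ an average summand is differentiated only polylogarithmically many times.

These results concern the number of derivatives. The $\widetilde O(md)$ values amount to one evaluation of $F$ per step of Vaidya's method, up to logarithms, and for $n\gg md$ they are too few to form even one gradient by finite differences. As in [6], other computations, including centers of gravity, are not charged.

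Several ingredients are borrowed. Values and gradients are counted separately in [8], and cheap tests select constraints in Clarkson's method [9]. Stored linearizations of the summands are standard in variance reduction [10, 11], and combining cuts into a lower bound follows [12]. The second approach uses a contracted objective [13], annealing [14], and an alternative between a descent step and a cut, which for a single function appears in [15]. The lower bound reduces to [16] by a symmetrization in the spirit of [17].

Section 2 collects the tools. Section 3 states the problem, the two approaches and the lower bound. All proofs are in the Appendix.

## 2. Tools used

### 2.1. Tangents

Let $f$ be convex on $Q_x\times\mathbb R^n$ and $l$-smooth in $y$. Its *tangent* at $z=(x,y)$ is the affine function
$$(x',y')\mapsto f(z)+\langle\partial_xf(z),x'-x\rangle+\langle\nabla_yf(z),y'-y\rangle .$$
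A tangent costs one value, one subgradient in $x$ and one gradient in $y$. The following facts are standard.

**Statement 1.** *(a) Every tangent is a minorant of $f$. (b) If $a$ is an affine minorant of $f$, then $\|\nabla_y(f-a)\|^2\le2l\,(f-a)$ everywhere.*

### 2.2. Cuts of log-concave measures

**Statement 2.** *Let $\pi$ be a log-concave probability measure, and let $w$ be an integrable concave function with $\mathbb E_\pi w\ge0$. Then*
$$\text{(a)}\quad \pi(w\ge0)\ge\frac1e,\qquad\quad\text{(b)}\quad \mathbb E_\pi\frac{50}{49+e^{w}}\le1-\frac{\min\{1,\mathbb E_\pi w\}}{100}.$$

For affine $w$, part (a) is Grünbaum's inequality for log-concave measures [18].

### 2.3. Matrix–vector products

**Theorem 1** ([16, Theorem 2.1], with $\beta=1/2$, $s=d$, $W=I-M$). *There are absolute constants $c_0,C_0,d_0>0$ with the following property. Let $d\ge d_0$, and let a randomized algorithm estimate $\lambda_{\min}(W)$ from at most $d/2$ products with a symmetric $d\times d$ matrix $W$. Then for some $W$ with $0\preceq W\preceq I$ and $\lambda_{\min}(W)\le C_0/d^2$, its error is at least $1/(20d^2)$ with probability at least $c_0$.*

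## 3. Problem statement and results

Let $Q_x$ be compact and convex with nonempty interior, and put $Q=Q_x\times Q_y$. Each $F_i$ is continuous, convex and $L_i$-smooth in $y$ on $Q_x\times\mathbb R^n$. Thus, as is usual in variance reduction, the summands are defined for all $y$. Strong convexity in $y$ is required only of their average, and $\kappa\ge1$.

We write $f_i=F_i/m$, so that $F=\sum f_i$, and $F_*=\min_QF$. An $\varepsilon$-solution is a point $z\in Q$ with $F(z)-F_*\le\varepsilon$. The starting point is $z^0=(x^0,y^0)\in Q$.

### 3.1. The main case

Let $Q_y$ be compact and convex, with diameter $D$. A *certificate* is a collection of affine functions $a_i\le f_i$ on $Q_x\times\mathbb R^n$. It gives the lower bound $\underline F=\min_Q\sum a_i\le F_*$. Put
$$r_i=f_i-a_i,\qquad r_0=\sum_{i=1}^ma_i-\underline F,\qquad \Phi=F-\underline F=\sum_{i=0}^mr_i .$$
All these functions are nonnegative on $Q$, and $r_0$ is a known affine function.

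The initial certificate consists of the tangents at $z^0$. Let $B\ge\varepsilon$ be a known upper bound on $\max_Q\Phi$ for this certificate. For example, if $Q_x$ contains a ball of radius $\rho$ around $x^0$ and $F$ varies by at most $B_0$ on $Q$, then $\max_Q\Phi\le B_0(2+\operatorname{diam}Q_x/\rho)+LD^2/2$. Set
$$
\Lambda=\Big\lceil\ln\frac{1000m(B+\mu D^2)}{\varepsilon}\Big\rceil,\qquad \alpha=\frac1{1200\kappa+m/d},\qquad \eta=\frac{200\alpha}{\mu},
$$
$$
N=\lceil2\Lambda/\alpha\rceil,\qquad \theta_k=\alpha(1+\alpha)^{-k-1}.
$$

The main difficulty is that a sampled tangent has a noisy slope in $y$. Minimizing it over $Q_y$ multiplies the noise by $D$, which destroys the cut. The following procedure cancels the noise. It is a stochastic gradient method whose iterates are pushed slightly *away* from the starting point and whose weights *decrease* geometrically.

**Algorithm 1 (sampled cut).** The input is a certificate and a point $(x,c)\in Q$ with $\Gamma=\Phi(x,c)\ge\varepsilon/2$.

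1. Set $y_0=c$ and
$$p_i=\frac13\Big(\frac1m+\frac{L_i}{mL}+\frac{r_i(x,c)+r_0(x,c)/m}{\Gamma}\Big),\qquad i=1,\dots,m .$$
2. For $k=0,\dots,N$, draw $i_k$ from the distribution $p$. Let $\ell_k$ be the tangent of $r_{i_k}$ at $(x,y_k)$, divided by $p_{i_k}$. With $\Pi$ denoting Euclidean projection, set
$$y_{k+1}=\Pi_{Q_y}\big(y_k+\alpha(y_k-c)-\eta\nabla_y(r_0+\ell_k)\big).$$
3. Return the affine functions $U$, $u$ and the point $\bar y$ given by
$$U=\sum_{k=0}^N\theta_k(r_0+\ell_k),\qquad u(\cdot)=\min_{y\in Q_y}U(\cdot,y),\qquad \bar y=\frac{\sum_{k=1}^N\theta_ky_k}{\sum_{k=1}^N\theta_k}.$$

**Statement 3.** *With probability at least $1/50$, either $\Phi(x,\bar y)\le\Gamma/2$ or $u(x)\ge\Gamma/10$.*

A single cut $U$ need not be a minorant of $\Phi$, because it overweights the sampled summands. We therefore collect many cuts and combine them with bounded coefficients, so that no summand receives total weight above one.

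**Approach 1.** Let $T=16d\Lambda$, $J=400T\Lambda$ and $\bar z=z^0$. While the gap $\Delta=F(\bar z)-\underline F$ exceeds $\varepsilon$, run the following *epoch* with $v=\Delta/20$.

1. For $t=1,\dots,T$, let $x_t$ be the center of gravity of the density on $Q_x$ proportional to $\exp\big(-\frac1v\sum_{j<t}(u_j)_+\big)$. Set $c=y^0$ and repeat:
   - If $\Phi(x_t,c)\le\Delta/2$, set $\bar z=(x_t,c)$ and end the epoch.
   - Call Algorithm 1 at $(x_t,c)$. If $u(x_t)\ge v$, accept its output as $U_t,u_t$ and go to the next $t$.
   - Otherwise replace $c$ by $\bar y$ if this lowers $\Phi(x_t,c)$.

   The epoch is abandoned if it needs more than $J$ calls.
2. Let $W_i$ be the sum of the numbers $\theta_k/p_i$ over all draws of the index $i$ in this epoch. If some $W_i>3J$, abandon the epoch.
3. Choose $\lambda\in[0,1]^T$ maximizing $\min_{Q_x}\sum_t\lambda_tu_t$. Let $b_{t,i}=\sum_{k:\,i_k=i}\theta_k\ell_k$ be the part of $U_t$ that comes from summand $i$. Replace each $a_i$ by $a_i+\frac1{3J}\sum_t\lambda_tb_{t,i}$.

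**Theorem 2.** *Approach 1 stops almost surely, and its output $\bar z$ is always an $\varepsilon$-solution of (1). In expectation it computes $O\big((m+d\kappa)\Lambda^5\big)$ tangents of the summands and $O(md\Lambda^4)$ further values of the summands.*

**Remark 1.** Using the method of [1] when $m<\kappa$, we obtain $\widetilde O\big(m+d\min\{\kappa,\sqrt{m\kappa}\}\big)$ gradients $\nabla_yF_i$ for all values of the parameters.

### 3.2. The regularized case

Now let $Q_y=\mathbb R^n$, and suppose that a minimizer $(x_*,y_*)$ satisfies
$$F(x,y)\ge F_*+\frac\mu2\|y-y_*\|^2\qquad\text{for all }(x,y)\in Q. \tag{2}$$
This holds whenever $F-\frac\mu2\|y\|^2$ is jointly convex, as in the regression model of [1]. Let $B\ge\varepsilon$ and $M$ be known numbers such that $F(z^0)-F_*\le B$, and $\|\partial_xF(x,y)\|\operatorname{diam}Q_x\le M$ whenever $\|y-y_*\|^2\le2B/\mu$.

Split each $f_i$ into $\lfloor L_i/L\rfloor+1$ equal parts. After at most doubling $m$ and $L$, we may thus assume that every $f_i$ is $(L/m)$-smooth in $y$. Set
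$$K=\Big\lceil\sqrt{\frac{2\kappa}m}\Big\rceil,\quad \tau=\frac1{16K},\quad P=2+\frac dK,\quad \beta_0=\frac1{M+5\sqrt\kappa B},\quad \Lambda_1=\Big\lceil\ln\frac{16P}{\beta_0\varepsilon}\Big\rceil .$$

**Approach 2.** Start from $\bar z=(\bar x,\bar y)=z^0$. Run one *stage* for each $\Delta=B,B/2,B/4,\dots$ that exceeds $\varepsilon$. A stage sets
$$\gamma=\frac{16P}\Delta,\qquad \sigma^2=\frac{2\Delta}{\mu PK},\qquad \pi=\mathrm{Unif}(Q_x)\otimes\mathcal N(\bar y,\sigma^2I),$$
and then runs Algorithm 2 exactly $67K\Lambda_1$ times.

**Algorithm 2 (descent or cut).** Define
$$g_i(z)=\frac{f_i(\bar z+\tau(z-\bar z))-f_i(\bar z)}\tau,\qquad G=\sum_ig_i .$$
Initialize the model $h_i$ as the tangent of $g_i$ at $\bar z$. Write $H=\Delta/4+\sum_i h_i$, and let $H_0$ be the initial $H$. For the current models put
$$Z(\beta)=\int e^{-\beta H-\beta_0|H_0|}\,d\pi,\qquad d\pi_\beta=Z(\beta)^{-1}e^{-\beta H-\beta_0|H_0|}\,d\pi .$$
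Repeat the following *round*.

1. Choose $\beta\in(0,\gamma]$ minimizing $\ln Z(\beta)+P\ln(\gamma/\beta)$. If $Z(\beta)\le e^{-P}$, replace $\pi$ by $\pi_\beta$ and stop (a *cut*).
2. Let $z$ be the center of gravity of $\pi_\beta$. With probability $1/m$, compute $G(z)$. If it was computed and $G(z)\le-\Delta/8$, replace $\bar z$ by $\bar z+\tau(z-\bar z)$ and stop (a *descent*).
3. Draw $i$ uniformly and compute $e_i=\beta\,(g_i(z)-\mathbb E_{\pi_\beta}h_i)$. If $e_i\ge P/(2m)$, compute the tangent $a$ of $g_i$ at $z$ and replace $h_i$ by
$$\frac1\gamma\ln\frac{49e^{\gamma h_i}+e^{\gamma a}}{50}.$$

**Theorem 3.** *Under (2), Approach 2 stops almost surely and returns an $\varepsilon$-solution of (1). It computes $O\big((m+d+\sqrt{m\kappa})\Lambda_1^3\big)$ tangents of the summands and, in expectation, $O\big((md+\sqrt{m\kappa})\Lambda_1^3\big)$ values of the summands.*

**Remark 2.** For $m\ge d$, this is up to logarithms the number of gradients that [1] spends on one inner problem. The number of subgradients in $x$ stays within the bound of [1] as long as $\kappa\le md^2$.

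### 3.3. A lower bound

**Theorem 4.** *Let $168\le\kappa\le m$ and $N_0\ge\max\{m,d\}$. There is a class of quadratic problems satisfying the assumptions of Section 3.1, with common known parameters, $L/\mu=\kappa$, $n\le N_0^{O(1)}$ and $\Lambda=O(\ln N_0)$, that has the following property. Suppose that a randomized algorithm makes at most $N_0$ oracle calls of all three kinds and finds an $\varepsilon$-solution of each problem in the class with probability at least $2/3$. Then in the worst case it computes*
$$\Omega\Big(m+\frac{d\kappa}{\ln 2d}\Big)$$
*gradients $\nabla_yF_i$.*

By Markov's inequality, a truncated run of Approach 1 is such an algorithm, with $N_0$ polynomial in $m$ and $d$. Hence Theorem 2 is optimal up to logarithms in this range. The proof applies equally with $Q_y=\mathbb R^n$, so condition (2) cannot be dropped from Theorem 3.

## 4. Conclusion

For $m\ge\kappa\ge168$, problem (1) requires $\widetilde\Theta(m+d\kappa)$ gradients in the large group of variables when values are counted separately. Under the growth condition (2), $\widetilde O(m+d+\sqrt{m\kappa})$ gradients suffice for all $m$.

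For $m<\kappa$ and without (2), we neither improve the bound $\widetilde O(d\sqrt{m\kappa})$ of [1] nor prove it optimal. Our logarithmic factors are larger than those of [1], and we claim no saving in arithmetic operations.

## Appendix

**Proof of Statement 1.** (a) For $0<t<1$,
$$(x+t(x'-x),\,y)=t\,(x',y')+(1-t)\Big(x,\;y-\tfrac t{1-t}(y'-y)\Big).$$
The subgradient inequality in $x$, joint convexity and differentiability in $y$ give
$$f(z)+t\langle\partial_xf(z),x'-x\rangle\le tf(x',y')+(1-t)f(z)-t\langle\nabla_yf(z),y'-y\rangle+o(t).$$
Subtract $f(z)$, divide by $t$ and let $t\to0$.

(b) A gradient step in $y$ with step size $1/l$ lowers the nonnegative function $f-a$ by at least $\|\nabla_y(f-a)\|^2/(2l)$. ∎

**Proof of Statement 2.** The function $S(t)=\pi(w\ge t)$ is log-concave by Prékopa's theorem [19].

(a) We have $\pi(S(w)\le s)\le s$ for all $s\in[0,1]$, so $\mathbb E[-\ln S(w)]\le1$. Jensen's inequality gives $S(0)\ge S(\mathbb Ew)\ge1/e$.

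(b) Let $\varphi(t)=1-50/(49+e^t)$. This function is increasing, exceeds $-1/49$, and is convex on $(-\infty,3]$. Also $\varphi(0)=0$, $\varphi'(0)=1/50$ and $\varphi(3)>1/4$.

If $S(3)\ge e^{-2}$, then $\mathbb E\varphi(w)\ge e^{-2}/4-1/49>1/100$.

Otherwise $S(3)/S(0)\le1/e$, and log-concavity gives $S(t)\le S(3)e^{-(t-3)/3}$ for $t\ge3$. Hence $\mathbb E(w-3)_+\le3S(3)$. Since
$$\varphi(t)\ge\frac{t-(t-3)_+}{50}+\Big(\frac14-\frac3{50}\Big)\mathbf 1\{t\ge3\},$$
we get $\mathbb E\varphi(w)\ge\mathbb Ew/50+(1/4-6/50)S(3)\ge\mathbb Ew/50$. ∎

**Proof of Statement 3.** We omit the fixed argument $x$ and move the origin to $c$. Put $\xi_k=\ell_k(y_k)\ge0$ and $\nu=\alpha/\eta=\mu/200$. Statement 1(b) and the bound $p_i\ge L_i/(3mL)$ give $\|\nabla_y\ell_k\|^2\le6L\xi_k$. Note also that $\eta\le1/(6L)$.

Fix $y\in Q_y$ and put $\omega_k=\frac12\|y_k\|^2-\langle y_k,y\rangle$. Then $\omega_0=0$ and $\omega_k\ge-D^2/2$. The projection inequality gives
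$$
\begin{aligned}
\eta\big[(r_0+\ell_k)(y)-(r_0+\ell_k)(y_{k+1})\big]&\ge\langle(1+\alpha)y_k-y_{k+1},\,y-y_{k+1}\rangle\\
&=\tfrac{1+\alpha}2\|y_{k+1}-y_k\|^2-\tfrac\alpha2\|y_{k+1}\|^2+\omega_{k+1}-(1+\alpha)\omega_k .
\end{aligned}
$$
Moreover,
$$\ell_k(y_{k+1})+\frac{\|y_{k+1}-y_k\|^2}{2\eta}\ge\xi_k-\frac\eta2\|\nabla_y\ell_k\|^2\ge\frac{\xi_k}2 .$$
Therefore
$$(r_0+\ell_k)(y)\ge\frac{\xi_k}2+r_0(y_{k+1})-\frac\nu2\|y_{k+1}\|^2+\frac{\omega_{k+1}-(1+\alpha)\omega_k}\eta .$$

Multiply by $\theta_k$ and sum over $k$. The last terms telescope to $\theta_N\omega_{N+1}/\eta$. Shift the index in the two middle terms, using $\theta_k\le\theta_{k-1}\le2\theta_k$, $r_0\ge0$ and $\nu\le1/\eta$. Since $y$ was arbitrary,
$$u(x)\ge\sum_{k=1}^N\theta_k\Big[\frac{\xi_k}2+r_0(y_k)-\nu\|y_k\|^2\Big]-\frac{\theta_ND^2}\eta. \tag{3}$$
The choice of $N$ gives $\theta_ND^2/\eta\le\nu D^2e^{-\Lambda}\le\Gamma/200$ and $0.99\le\sum_{k=1}^N\theta_k\le\sum_{k=0}^N\theta_k\le1$.

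Let $\hat y$ minimize $\Phi$ on $Q_y$. By strong convexity and $\Phi\ge0$,
$$\nu\|y_k\|^2\le2\nu\|y_k-\hat y\|^2+2\nu\|\hat y\|^2\le0.02\,(\Phi(y_k)+\Gamma).$$
Also $\mathbb E[\xi_k\mid y_k]=\Phi(y_k)-r_0(y_k)$. Taking expectations in (3) and using the convexity of $\Phi$, we obtain
$$\mathbb E\,u(x)\ge0.48\cdot0.99\;\mathbb E\,\Phi(\bar y)-0.025\,\Gamma .$$

Suppose that $\mathbb P(\Phi(\bar y)\le\Gamma/2)<1/50$. Then $\mathbb E\Phi(\bar y)\ge0.49\,\Gamma$, so $\mathbb Eu(x)\ge\Gamma/5$. On the other hand, $\ell_k(c)\le r_{i_k}(c)/p_{i_k}\le3\Gamma$ and $r_0(c)\le\Gamma$, so $u(x)\le U(c)\le4\Gamma$ always. Hence
$$\Gamma/5\le\Gamma/10+4\Gamma\,\mathbb P(u(x)\ge\Gamma/10),$$
and the last probability is at least $1/40$. ∎

**Proof of Theorem 2.** *The certificate remains valid.* We have $\ell_k\le r_{i_k}/p_{i_k}$ and $r_i\ge0$ on $Q_x\times\mathbb R^n$ for $i\ge1$. Thus $\sum_t\lambda_tb_{t,i}\le W_ir_i$. Step 3 is performed only if all $W_i\le3J$, so the new $a_i$ is at most $a_i+r_i=f_i$. This proves that the output is correct. We show next that step 3 raises $\underline F$, so by induction $\Phi\le B$ on $Q$ throughout.

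*Step 3 reduces the gap.* Let $\Psi_t=\frac1v\sum_{j\le t}(u_j)_+$. By Statement 2(a), the set $\{u_t\ge v\}$ has mass at least $1/e$ under the density that defines $x_t$. Each accepted cut therefore multiplies $\int_{Q_x}e^{-\Psi}$ by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.

Since $p_i\ge1/(3m)$, we have $U_t\le3m\Phi\le3mB$ on $Q$, and so $\Psi_T\le3mBT/v$. Shrink $Q_x$ towards a minimizer of $\Psi_T$ by the factor $s=v/(48mB)\ge e^{-\Lambda}$. By convexity, $\Psi_T\le\min\Psi_T+T/16$ on the resulting set. Consequently
$$e^{-T/4}\ge s^de^{-\min\Psi_T-T/16},\qquad\text{which gives}\qquad\min\Psi_T\ge T/8 .$$

Now $v\Psi_T=\max_{\lambda\in[0,1]^T}\sum\lambda_tu_t$. By the minimax theorem, the chosen $\lambda$ satisfies $\sum\lambda_tU_t\ge vT/8$ on $Q$. Since $\sum_ib_{t,i}\ge U_t-r_0$ on $Q$, the new certificate $(a_i')$ satisfies there
$$\sum_ia_i'-\underline F\ge\Big(1-\frac T{3J}\Big)r_0+\frac{vT}{24J}\ge\frac{\Delta}{192000\,\Lambda}.$$

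*An epoch is abandoned with probability at most $1/2$.* Call a run of Algorithm 1 successful if the event of Statement 3 occurs. Since $\Gamma>\Delta/2$, a successful run either is accepted or halves $\Phi(x_t,c)$. Each $t$ thus admits at most $\log_2(4B/\varepsilon)\le2\Lambda$ successful runs. The expected number of runs needed is at most $100T\Lambda=J/4$, so the limit $J$ is exceeded with probability at most $1/4$.

Each $W_i$ is a sum of increments in $[0,3m\alpha]\subseteq[0,3d]$ whose conditional means add up to at most $J$. The inequality $e^t\le1+(e-1)t$ on $[0,1]$ gives $\mathbb Ee^{W_i/(3d)}\le e^{(e-1)J/(3d)}$. Hence $\mathbb P(W_i>3J)\le e^{-J/(3d)}\le1/(4m)$, and a union bound proves the claim.

*Total cost.* An epoch that is not abandoned multiplies the gap by at most $1-1/(192000\Lambda)$. The expected number of epochs is therefore $O(\Lambda^2)$. Each uses at most $J(N+1)=O((m+d\kappa)\Lambda^3)$ tangents and $m(J+T)=O(md\Lambda^2)$ further values. ∎

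**Proof of Theorem 3.** The functions $g_i$ are convex and $(\tau L/m)$-smooth in $y$, and $G\le F-F(\bar z)$. A value or tangent of $g_i$ is obtained from one of $f_i$. The models $h_i$ are convex and grow at most linearly. Hence all the measures are log-concave with Gaussian tails, and all the integrals below are finite.

*Cost of Algorithm 2.* Let $\Xi$ be the minimal value in step 1. Initially $Z(\beta_0)\le1$, and $\beta_0\le\gamma$, so $\Xi\le P\Lambda_1$. In every round that passes step 1, $\Xi>-P$.

Consider an update of $h_i$. The function $w=\beta(a-h_i)$ is concave, and $\mathbb E_{\pi_\beta}w=e_i$. Since $\beta\le\gamma$, the power mean inequality shows that the update increases $\beta h_i$ by at least $\ln\frac{49+e^w}{50}$. By Statement 2(b), it lowers $\ln Z(\beta)$, and hence $\Xi$, by at least $\min\{1,e_i\}/100$. Thus
$$\sum_{\text{updates}}\min\{1,e_i\}=O(P\Lambda_1). \tag{4}$$
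Every update has $e_i\ge P/(2m)$, so the algorithm computes $O((m+P)\Lambda_1)$ tangents.

Now consider a round that passes step 1. If $G(z)\le-\Delta/8$, it stops with probability $1/m$. Otherwise
$$\sum_{i=1}^me_i\ge\beta\Delta/8-\beta\,\mathbb E_{\pi_\beta}H\ge P.$$
To see the last inequality when $\beta<\gamma$, note that stationarity gives $\beta\mathbb E_{\pi_\beta}H=-P$. When $\beta=\gamma$, we have $\beta\Delta/8=2P$, and Jensen's inequality gives $\beta\mathbb E_{\pi_\beta}H\le\ln\mathbb E_{\pi_\beta}e^{\beta H}\le-\ln Z(\beta)<P$.

The terms with $e_i\ge P/(2m)$ therefore add up to at least $P/2\ge1$. So the round contributes at least $1/m$ to (4) in conditional expectation. It follows that the expected number of rounds is $O(mP\Lambda_1)$. A round uses at most two values on average.

*A stage halves the error.* Suppose that $F(\bar z)-F_*\le\Delta$ at the start of a stage, and that the error still exceeds $\Delta/2$ at its end. Then it lies in $(\Delta/2,\Delta]$ throughout, and (2) gives $\|\bar y-y_*\|^2\le2\Delta/\mu$. Each descent lowers $F(\bar z)$ by at least $\tau\Delta/8$, so there are fewer than $64K$ descents.

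To count the cuts, put $s=\Delta/(4(M+B))\ge e^{-\Lambda_1}$. Let $q$ be the law of $(x,y_*+\xi)$, where $x$ is uniform on $(1-s)x_*+sQ_x$ and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. For such $x$ we have $F(x,y_*)\le F_*+sM$, and so $G(x,y_*)\le-\Delta/4$.

Fix $x$, and let $a$ be an affine minorant of $g_i$. Since $\gamma\sigma^2\tau L/m=2\kappa/(mK^2)\le1$, Statement 1(b) gives
$$
\begin{aligned}
&\mathbb E_\xi\exp\Big(\gamma\big[a(x,y_*+\xi)-g_i(x,y_*)-\langle\nabla_yg_i(x,y_*),\xi\rangle\big]\Big)\\
&\qquad=\exp\Big(-\gamma(g_i-a)(x,y_*)+\tfrac{\gamma^2\sigma^2}2\|\nabla_y(g_i-a)(x,y_*)\|^2\Big)\le1 .
\end{aligned}
$$
The function $e^{\gamma h_i}$ is a convex combination of such functions $e^{\gamma a}$, so the same upper bound holds with $h_i$ in place of $a$. By Jensen's inequality, $\mathbb E_\xi h_i(x,y_*+\xi)\le g_i(x,y_*)$. Hence $\mathbb E_qH\le0$.

Furthermore, $\|\nabla_yF(\bar z)\|^2\le2L\Delta$ and $\sigma^2\le2\Delta/\mu$. This gives $\mathbb E_q|H_0|\le\Delta/4+M+4\sqrt\kappa\Delta\le1/\beta_0$. A cut therefore changes the Kullback–Leibler divergence $\mathrm{KL}(q\|\pi)$ by
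$$\beta\,\mathbb E_qH+\beta_0\mathbb E_q|H_0|+\ln Z(\beta)\le1-P\le-P/2 .$$
At the start of the stage, this divergence is at most $d\Lambda_1+PK/2\le PK(\Lambda_1+\frac12)$. Since it stays nonnegative, there are at most $K(2\Lambda_1+1)$ cuts. Together with the descents this is fewer than $67K\Lambda_1$ runs, a contradiction.

There are $O(\Lambda_1)$ stages, and hence $O(K\Lambda_1^2)$ runs of Algorithm 2. The stated counts follow from $KP=2K+d$ and $mK\le m+\sqrt{2m\kappa}$. ∎

**Proof of Theorem 4.** The notation introduced here is local to this proof. It suffices to prove the two terms separately. Since $\kappa\le m$, the second is needed only for $d$ above an absolute constant. Let $T$ be the algorithm's worst-case number of gradients. On inputs outside the class, we stop it before it exceeds either of its budgets.

*Step 1: the term $m$.* Let $F_i=\frac12\|y\|^2-\langle c_i,y\rangle$, with independent $c_i\sim\mathcal N(0,\frac mnI)$ and $n\ge100N_0$. Take $\mu=1$ and $L_i=\kappa$, and let $Q_y$ be the ball of radius 2. The class consists of the instances with $\bar c=\frac1m\sum c_i\in Q_y$. This event has probability at least $0.99$, and on it the error equals $\frac12\|y-\bar c\|^2$.

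A gradient reveals one $c_i$, and a value reveals one linear functional of one $c_i$. If $T\le m/4$, the conditional law of $\bar c$ at the end is Gaussian, with covariance at most $I/n$ and trace at least $1/2$. By the inequalities of Anderson and Chebyshev, the output satisfies $\|y-\bar c\|^2\le1/4$ with probability at most $32/n$. So for $\varepsilon=1/8$ we must have $T>m/4$.

*Step 2: linear systems.* Suppose that a solver uses $k_0$ products with $A$ and, for every symmetric $A$ with $d^{-2}I\preceq A\preceq2I$ and every unit vector $b$, finds $x$ with $\|Ax-b\|\le d^{-2}$ with probability at least $1/2$. We claim that $k_0=\Omega(d/\ln d)$.

Take $W$ as in Theorem 1, and put $A=W+d^{-2}I$ and $\lambda=\lambda_{\min}(A)\le(C_0+1)/d^2$. Run $k=\lceil C\ln d\rceil$ steps of inverse iteration from a random unit vector $b_0$. Repeat each solve until $\|Ab_{j+1}-b_j\|\le d^{-2}\|b_j\|$, which one more product verifies. For large $d$,
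$$\|b_k-A^{-k}b_0\|\le\big((1+d^{-2})^k-1\big)\lambda^{-k}\le\lambda^{-k}/(2d).$$
With probability $1-O(d^{-1/2})$ we also have $\lambda^{-k}/d\le\|A^{-k}b_0\|\le\lambda^{-k}$. Then $\|b_k\|^{-1/k}$ is within a factor $(2d)^{1/k}$ of $\lambda$. For a large constant $C$, the error is below $1/(20d^2)$.

The expected number of products is at most $2k(k_0+1)$. Truncating at $d/2$ products adds at most $4k(k_0+1)/d$ to the failure probability. Theorem 1 now gives the claim.

*Step 3: the instance.* Fix $A$ and $b$ as in Step 2, and let $s=\lfloor\kappa/168\rfloor<m$. Let $Z_1,\dots,Z_s$ be independent standard Gaussian elements of the space of symmetric $d\times d$ matrices with the Frobenius norm, and let $\bar Z$ be their mean. Put
$$C_i=100\sqrt d\,(Z_i-\bar Z)+A/s,\qquad\text{so that}\quad\sum_iC_i=A. \tag{5}$$
Let $U_i$ be uniformly random $n_0\times d$ matrices with orthonormal columns, and let $E_i$ be $n_0\times d$ matrices with $\mathcal N(0,1/n_0)$ entries, all independent. For a small absolute constant $c>0$, set
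$$V_i=\delta U_iC_i+E_i,\qquad\delta=\frac c{d^2\sqrt{N_0}},\qquad\varepsilon=\Big(\frac\delta{13sd^2}\Big)^2 .$$
The variable $y$ consists of $p\in\mathbb R^d$ and the pairs $(v_i,q_i)\in\mathbb R^{n_0}\times\mathbb R^d$, $i\le s$. Define
$$f_i=\tfrac12\|v_i-U_ip\|^2+\tfrac12\|q_i-V_i^\top v_i\|^2\quad(i\le s),$$
$$f_{s+1}=\frac s2\|p-x\|^2+\frac1{2s}\Big\|\sum_iq_i-\delta b\Big\|^2,$$
and let the other summands vanish. Let $Q_x$ and $Q_y$ be the balls of radii $d^2$ and $3\sqrt s\,d^2$ centered at the origin.

Put $R=\sum E_i^\top U_i$. The class consists of the instances with $\|V_i\|\le2$ for all $i$ and $\|R\|\le\sqrt\varepsilon/d^2$. We have $\mathbb E\|C_i\|^2=O(d^3)$, $\mathbb E\|E_i^\top E_i-I\|_F^2=O(d^2/n_0)$ and $\mathbb E\|R\|_F^2=sd^2/n_0$. So for small $c$ and a suitable $n_0=N_0^{O(1)}$ with $n_0\ge10N_0$, the instance lies in the class with probability at least $0.99$.

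In this class, $f_1,\dots,f_s$ are 7-smooth and $f_{s+1}$ is $s$-smooth in $y$, so any $L\ge8s$ is admissible. The Hessian form of $F$ in $y$ is at least
$$\mathcal H=s\|p\|^2+\sum_i\big(\|v_i-U_ip\|^2+\|q_i-V_i^\top v_i\|^2\big).$$
Here $\|p\|^2\le\mathcal H$, $\sum\|v_i\|^2\le2\mathcal H$ and $\sum\|q_i\|^2\le18\mathcal H$. We may therefore take $\mu=1/21$ and $L=\kappa/21$. The numbers $B$, $D$ and $1/\varepsilon$ are polynomial in $N_0$.

Note that $\sum V_i^\top U_i=\delta A+R$. The feasible point $x=p=A^{-1}b$, $v_i=U_ip$, $q_i=V_i^\top v_i$ shows that $F_*\le\varepsilon$. At an $\varepsilon$-solution, each of the squared terms of $F$ is thus at most $2\varepsilon$. The triangle inequality gives $\|(\delta A+R)x-\delta b\|\le12s\sqrt\varepsilon$, and so $\|Ax-b\|\le13s\sqrt\varepsilon/\delta=d^{-2}$.

*Step 4: placing $A$ in one summand.* Draw $j\le s$ uniformly and independently. With probability at least $0.9$, the algorithm requests at most $10T/s$ gradients of $f_j$.

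Now replace $A/s$ in (5) by $\mathbf 1\{i=j\}A$. This shifts the Gaussian vector $(C_i)$ within the zero-sum subspace by at most $\|A\|_F\le2\sqrt d$. Its law therefore changes by at most $0.01$ in total variation. A solver that draws the $Z_i$ itself can now construct every summand other than $f_j$. A product with $C_j$ costs it one product with $A$.

*Step 5: simulating $f_j$.* We omit the index $j$. The subgradient in $x$ is zero. Since $\|Up\|=\|p\|$, a value is determined by $U^\top v$ and $V^\top v$. A gradient additionally needs $Up$ and $V(V^\top v-q)$.

Maintain subspaces $\mathcal S\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^{n_0}$, initially zero, such that $U,V$ have been revealed on $\mathcal S$ and $U^\top,V^\top$ on $\mathcal Y$. They grow by two kinds of requests.

- A *left request* adds a unit vector $v\perp\mathcal Y$ to $\mathcal Y$.
- A *right request* adds a unit vector $e\perp\mathcal S$ to $\mathcal S$. It is followed by at most two *auxiliary* left requests that put $Ue$ and $Ve$ into $\mathcal Y$.

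A value needs at most one ordinary left request. A gradient needs at most one ordinary left request and two right requests. Thus $\dim\mathcal Y\le5N_0$.

Condition on $U$, $C$ and the past. All revealed data are then adaptively chosen linear measurements of $E$, so the block of $E$ from $\mathcal S^\perp$ to $\mathcal Y^\perp$ keeps its original Gaussian law. The new part of the answer to a left or right request is, respectively,
$$\Pi_{\mathcal S^\perp}V^\top v\sim\mathcal N\big(\delta\,\Pi_{\mathcal S^\perp}CU^\top v,\ \Pi_{\mathcal S^\perp}/n_0\big),\qquad \Pi_{\mathcal Y^\perp}Ve\sim\mathcal N\big(\delta\,\Pi_{\mathcal Y^\perp}UCe,\ \Pi_{\mathcal Y^\perp}/n_0\big).$$
The solver draws $U$ itself. It answers right and auxiliary requests from these exact laws, which costs at most six products per gradient. It answers ordinary left requests with the mean replaced by zero, which costs no products.

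We bound the resulting error. At an ordinary left request, $U\mathcal S+V\mathcal S\subseteq\mathcal Y$. Given $C$, the true law of $(U,V)$ is invariant under left multiplication by orthogonal matrices. Those that fix $\mathcal Y$ pointwise also preserve all revealed data, and hence the conditional law of $(U,V)$ given $C$ and these data. Under this conditional law,
$$\mathbb E\|U^\top v\|^2\le\frac d{n_0-\dim\mathcal Y}\le\frac{2d}{n_0}.$$
Replacing one mean by zero costs at most $\frac{n_0}2\delta^2\|C\|^2\|U^\top v\|^2$ in Kullback–Leibler divergence. By the chain rule, the divergence of the true experiment from the simulated one is at most $N_0d\delta^2\,\mathbb E\|C\|^2=O(c^2)$. For small $c$, Pinsker's inequality bounds the total variation by $0.01$.

Stop the simulation if more than $10T/s$ gradients of $f_j$ are requested. We obtain a solver as in Step 2 with $k_0\le60T/s$ and success probability at least $2/3-0.01-0.1-0.01-0.01>1/2$. Hence $T=\Omega(sd/\ln d)=\Omega(d\kappa/\ln d)$. ∎
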